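# Information Freshness of Max-AoI Scheduling in Uplink OFDMA: A Logarithmic Penalty and a Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-AoI (MA) policy gives the $L$ resource units of an uplink to the $L$ stations with the largest age of information (AoI). Simulations show that it can lose to random access when updates arrive randomly. This paper determines how much it loses and at what load the loss ends. We consider $N$ symmetric stations with error-free links, size-1 buffers, and independent Bernoulli arrivals of rate $\lambda$ that are hidden from the access point. For large $n=N/L$, we prove that the average AoI of MA is $\frac12\max\{n,\lambda^{-1}\ln n\}+O(\lambda^{-1}\ln\ln n)$, uniformly in $L$ and $\lambda$. MA can therefore be worse than the best scheduler by a factor of about $\frac12\ln n$. As $n\to\infty$, it overtakes round robin at the sharp load threshold $\lambda n=\ln n+2\ln\ln n-1+o(1)$. We also obtain a closed form for its average AoI in the limit of rare arrivals and many resource units. Finally, a one-line change to MA removes the penalty. The modified policy is within a factor $5$ of the best scheduler at every load, and within a factor $1+39\lambda ne^{-\lambda n}$ when $\lambda n\ge1$.

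## I. Introduction

IEEE 802.11ax divides the uplink into resource units (RUs) by orthogonal frequency division multiple access (OFDMA). In each trigger frame, the access point (AP) can assign RUs to named stations (STAs) or open them to uplink OFDMA-based random access (UORA). For monitoring applications, these options are compared through the age of information (AoI), which measures how old the AP's newest update from each STA is [2].

Liu, Wang, and Chen [1] analyzed and optimized the long-term average AoI (AAoI) of UORA under Bernoulli arrivals. They simulated it against two schedulers that need no buffer reports: round robin (RR) and the max-AoI (MA) policy. UORA beat MA in large networks with little traffic, which they attributed to MA repeatedly scheduling STAs with nothing to send. Yet MA is optimal in symmetric networks when fresh updates are always available [3], [4]. This raises a question that, to our knowledge, has not been studied: *how much traffic does it take before serving the oldest STAs is a good idea?*

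One might expect MA to work well once updates arrive faster than the RUs can carry them, that is, once the load $a=\lambda N/L$ exceeds a constant. We show that no constant load suffices. The RUs are captured by the few STAs that have gone longest without an arrival, and all other STAs wait behind them. Our contributions, all for symmetric networks with error-free links, are as follows.

Firstly, we determine the AAoI of MA at every load when $n=N/L$ is large, without any decoupling approximation. To first order it equals $(\ln n)/(2\lambda)$ for $a\le\ln n$ and $n/2$ for $a\ge\ln n$. When $N/L$ stays bounded, we give a closed form in the limit $L\to\infty$, $\lambda\to0$.

Secondly, we locate the load at which MA overtakes RR. As $n\to\infty$, it is $\ln n+2\ln\ln n-1+o(1)$, whatever the number of RUs. We also show that UORA, if its contention window may grow with $N$, beats MA by an unbounded factor whenever $a=o(\ln n)$.

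Thirdly, we show that the penalty disappears if an STA found empty is sent to the back of the line. The resulting policy does not need to know $\lambda$. For $a\ge1$, its relative gap to the best scheduler is exponentially small in $a$, for every network size.

## II. Related Work

Several optimality results support scheduling by largest AoI. Kadota et al. [3] proved it optimal for symmetric broadcast networks in which all updates are generated periodically. Sun, Uysal-Biyikoglu, and Kompella [4] proved optimality in stochastic order for a single exponential server with synchronized arrivals, and left asynchronous arrivals for future work. For independent arrivals, Kadota and Modiano [5] gave guarantees for a max-weight policy that observes the buffers. None of these results covers arrivals that are both independent and hidden.

Hidden arrivals were treated as a partially observable Markov decision process by Gong et al. [6], who used MA as a simulation baseline. Liu et al. [7] described the belief states and bounded the AAoI of a max-weight policy that uses the arrival rates. Together with [1], these are the works closest to ours, and our poll marks are a reformulation of the belief description in [7, Prop. 1]. The models of [6], [7] allow unequal rates and unreliable links on a single channel, but those papers do not analyze MA. In our symmetric, error-free setting, we also obtain an exponentially small optimality gap.

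RR and random access with packet replacement were compared in [8]. The AAoI of RR on one channel, and its first-order optimality in large networks with fixed arrival rates, are due to Jiang et al. [9]. The logarithm in our results is that of the coupon collector's problem [10]. That problem also appears in the age of collection [11], a metric governed by the slowest source. Here the metric is the ordinary average, and it is the scheduler that ties every STA to the slowest ones.

## III. System Model and Preliminaries

We use the traffic model of [1], with $N$ STAs and $1\le L<N$ RUs. At the start of each slot $t\ge1$, each STA independently receives an update with probability $\lambda\in(0,1]$, and keeps only its newest update. Write

$$n=N/L,\qquad m=\lfloor n\rfloor,\qquad p=1-\lambda,\qquad a=\lambda n,\qquad \gamma=np^m.$$

All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $L$.

### A. A Primer on Scheduled Access

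In each slot the AP *polls* $L$ distinct STAs, giving one RU to each. A polled STA delivers its buffered update within the slot. If it has none, the poll is *empty*. A *scheduler* is any rule, possibly randomized, that chooses the polls from the AP's past polls and receptions. RR polls the STAs in circular order. MA polls the $L$ STAs with the largest AoI, breaking ties by index.

### B. AoI as Information Freshness Metric

The *stamp* of an update is its arrival slot. Initially, the AP holds an update with stamp $0$ from every STA. Let $\tau_i(t)$ be the stamp held for STA $i$ at the start of slot $t$, so that the AoI is $\Delta_i(t)=t-\tau_i(t)$. Let $\delta_i(t)\ge0$ be the time since the latest arrival at STA $i$. A poll in slot $t$ gives $\Delta_i(t+1)=\delta_i(t)+1$. The AAoI is

$$\overline\Delta=\liminf_{H\to\infty}\frac1{NH}\sum_{t=1}^H\sum_{i=1}^N\mathbb E[\Delta_i(t)],$$

and $\overline\Delta^*$ denotes its infimum over all schedulers.

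At least $(N-kL)^+$ STAs go unpolled in any $k$ consecutive slots, with equality under RR. Also $\mathbb E[\delta_i(t)]\to p/\lambda$. With $\Phi=\sum_{k\ge0}(n-k)^+$, it follows that

$$\max\Big\{\frac n2,\frac1\lambda\Big\}\le\overline\Delta^*\le\overline\Delta_{RR}=\frac\Phi n+\frac p\lambda\le\frac n2+\frac1\lambda. \tag{1}$$

## IV. Analytical Framework

Under MA, the ages of all STAs are coupled through their ranking. We avoid tracking the ranking by fixing a slot and counting the STAs whose stamps precede it.

### A. Cuts and Sweep Times

Suppose an STA is polled in slot $u$, and its previous poll was $x$ slots earlier ($x=u$ for a first poll). Given the AP's history, its last $x$ arrival indicators are independent Bernoulli variables, independent of those of other STAs. Read them backward from $u$, continue with auxiliary Bernoulli($\lambda$) variables, and let $G\ge1$ be the position of the first success.

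Under any scheduler, the variables $G$ of all polls are then i.i.d. with $\Pr\{G>j\}=p^j$, each independent of the history before its slot. We call $u-G+1$ the *mark* of the poll. The poll is empty if $G>x$. Otherwise, it delivers an update whose stamp is the mark.

Fix a slot $s$, called a *cut*, and call slot $s+j-1$ its $j$th slot. An STA is *stale* while $\tau_i<s$. Define the following quantities.

- $R_s(k)$ is the number of stale STAs after the first $k$ slots of the cut, so $R_s(0)=N$.
- $T_s=\min\{k:R_s(k)<L\}$ is the *sweep time*.
- $D_i(s)$ is the number of slots of the cut that STA $i$ begins stale.
- $V_i(s)\ge1$ is the index of the first slot of the cut with an arrival at STA $i$, and $Y_s(k)=\#\{i:V_i(s)>k\}\sim\mathrm{Bin}(N,p^k)$.
- $I_s(k)$ is the number of empty polls in the first $k$ slots.
- $K_s(k)$ is the number of polls in the first $k$ slots with mark below $s$, and $K_s=K_s(\infty)$.

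The variable $K_s(k)$ is a sum of independent $\mathrm{Bin}(L,p^j)$ variables, $1\le j\le k$. In particular, $\mathrm{Var}[K_s]\le\mathbb E[K_s]=Lp/\lambda$. A poll with mark below $s$ cannot end staleness, so every scheduler satisfies

$$R_s(k)\ge\max\{Y_s(k),\ N-Lk+K_s(k)\}. \tag{2}$$

MA gives stale STAs priority, which has five consequences.

**(P1)** In the first $T_s$ slots, all polls go to stale STAs. In each later slot, all stale STAs are polled. Hence $D_i(s)\le\max\{T_s+1,V_i(s)\}$, and

$$R_s(k)\le N-Lk+K_s(k)+I_s(k)\qquad\text{for }k\le T_s. \tag{3}$$

**(P2)** We have $T_s\ge m$ by (2), and $s+T_s$ is nondecreasing in $s$.

**(P3)** If an STA with stamp $v\ge1$ is polled, fewer than $L$ STAs have smaller stamps, so its AoI is at least $T_v$. Thus an empty poll of STA $i$ in a slot $u\ge m$ requires $\delta_i(u)\ge m$.

**(P4)** After an empty poll, the STA is polled in every slot until it delivers, because the other stamps can only increase.

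**(P5)** Let $0<\eta<1$. Once $Y_s(k)\le(1-\eta)L$, each further slot of the sweep removes at least $\eta L$ stale STAs. Hence $T_s\le\min\{k:Y_s(k)\le(1-\eta)L\}+n/\eta$.

Taking $\eta=1/2$ and using Markov's inequality gives $\Pr\{T_s>2n+k\}\le2np^k$. Moreover, $\Delta_i(s+j)>j$ exactly when $D_i(s)>j$. By (P1), for all $s,t$ and integers $k\ge0$,

$$\Pr\{D_i(s)>2n+1+k\}\le3np^k,\qquad \Pr\{\Delta_i(t)>2n+1+k\}\le3np^k. \tag{4}$$

Under MA, $(\Delta_i,\delta_i)_i$ is a countable Markov chain. By (4), the time averages of the expected ages converge, as does the expected fraction of polls that are empty. We denote that fraction by $\varepsilon$. Writing $\langle\cdot\rangle$ for the long-run average of the expectation over $s$, we have

$$N\overline\Delta_{MA}=\sum_{k\ge0}\langle R_s(k)\rangle=\sum_i\langle D_i(s)\rangle. \tag{5}$$

For any scheduler, Fatou's lemma gives the first relation with "$\ge$" and lower limits.

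The following sample-path inequality is the main tool. It shows that the time needed to poll everyone and the time spent waiting for arrivals combine through a maximum, rather than a sum.

**Lemma 1.** *Under MA, for integers $s>B\ge1$ and $1\le k\le T_s$,*

$$Lk\le L\max\{n,B+2\}+K_s+\sum_{u=s}^{s+k-1}\#\{i:\delta_i(u)\ge B\}.$$

*Proof:* See Appendix A.

The next lemma relates $\varepsilon$ to the normalized difference

$$\Gamma=2\lambda^2n\,\big(\overline\Delta_{MA}-\overline\Delta_{RR}\big).$$

**Lemma 2.** *We have $\varepsilon\le\gamma$, and the following hold.*

*(a) If $a\ge1$ and $\gamma a\le1$, then $\Gamma\le-p^2+(1+1/n)a^2\varepsilon+O(\sqrt{\gamma a})$.*

*(b) As $n\to\infty$, $\Gamma\le-(1-o(1))p^2$ uniformly over $a\ge2\ln n$.*

*(c) If $a\to\infty$ and $\lambda\to0$, then $\Gamma\ge\min\{a^2\varepsilon,\beta\}-1-o(1)$ for every fixed $\beta>0$.*

*Proof:* See Appendix B.

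### B. AAoI Analysis

**Theorem 1.** *There are absolute constants $C$ and $n_0$ such that, for all $N,L$ with $n\ge n_0$ and all $\lambda\in(0,1]$,*

$$\left|\overline\Delta_{MA}-\frac12\max\Big\{n,\frac{\ln n}\lambda\Big\}\right|\le\frac{C\ln\ln n}\lambda.$$

*Proof:* See Appendix C.

Intuitively, about $L$ STAs have had no arrival for $(\ln n)/\lambda$ slots at any given time. MA reaches another STA only when its AoI is as large as theirs. Every AoI therefore follows a sawtooth of about that height or more.

**Corollary 1.** *As $n\to\infty$, $\ \sup_\lambda\overline\Delta_{MA}/\overline\Delta^*=\frac12\ln n+O(\ln\ln n)$.*

*Proof:* For the upper bound, divide Theorem 1 by the lower bound in (1). For the lower bound, let $\lambda\to0$, so that $\lambda\overline\Delta^*\to1$ by (1). ∎

The same conclusion holds for any policy that ranks the STAs by a common strictly increasing function of their AoI, since such a policy coincides with MA. When $N/L$ stays bounded, the penalty has an explicit limit.

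**Theorem 2.** *Let $L\to\infty$, $\lambda\to0$, and $N/L\to\nu\in(1,\infty)$ with $\nu\ne4$. Let $r$ be either root of $r(1-r)=1/\nu$, which is complex if $\nu<4$. Then*

$$\lambda\overline\Delta_{MA}\to\psi(\nu)=\frac{(\nu-1)^2}\nu-(\ln\nu-1)\,\frac{(1-r)(\nu^{-r}-r)}{1-r-\nu^{-r}}.$$

*Proof:* See Appendix D.

In this limit $\lambda\overline\Delta^*\to1$, so $\psi(\nu)$ is also the limiting ratio of MA to the best scheduler.

## V. AAoI Optimization

We first compare MA with the other two mechanisms considered in [1], and then repair it.

### A. Theoretical Analysis

For $a\ge\ln n$, MA and RR agree to first order, and two smaller effects decide between them. MA returns sooner to an STA that delivered an old update, which saves about $1/(2\lambda^2n)$. It also wastes a fraction $\varepsilon\approx ne^{-a-1}$ of its polls, which costs about $\varepsilon n/2$. The two effects balance at

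$$a_c(n)=\ln n+2\ln\ln n-1.$$

**Theorem 3.** *For every $\eta>0$ there is $n_\eta$ such that, for all $N,L$ with $n\ge n_\eta$ and all $\lambda\in(0,1)$,*

$$\overline\Delta_{MA}>\overline\Delta_{RR}\ \text{ if }a\le a_c(n)-\eta,\qquad \overline\Delta_{MA}<\overline\Delta_{RR}\ \text{ if }a\ge a_c(n)+\eta.$$

*Moreover, if $n\to\infty$ and $a-a_c(n)\to c\in\mathbb R$, then*

$$\overline\Delta_{MA}-\overline\Delta_{RR}=\frac{e^{-c}-1+o(1)}{2\lambda^2n}.$$

*Proof:* See Appendix E.

We next consider UORA with a fixed window $W$, as modeled in [1]. An STA with an update draws a counter $O$ uniformly from $\{0,\dots,W-1\}$. It transmits on a uniformly chosen RU in slot $U=\max\{1,\lceil O/L\rceil\}$ of its countdown, and draws again after a collision. Since $N$ grows, we do not impose the standard's limit $W\le128$.

**Corollary 2.** *If $W$ is a power of two in $[20N,40N]$, then $\overline\Delta_{UORA}\le1/\lambda+123n$. Consequently, $\overline\Delta_{MA}/\overline\Delta_{UORA}\to\infty$ whenever $n\to\infty$ and $a=o(\ln n)$.*

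*Proof:* See Appendix F.

The constant $123$ is not optimized. The corollary shows that the advantage observed in [1] at low traffic extends, in large enough networks, to any fixed overload.

### B. Optimization Algorithm Design

By (P4), a single empty buffer holds an RU for $1/\lambda$ slots on average. Algorithm 1 prevents this and otherwise keeps the order used by MA.

> **Algorithm 1: Max-AoI with reset (MAR)**
>
> 1. Initialize a key $\kappa_i\leftarrow0$ for every STA.
> 2. In slot $t$, poll the $L$ STAs with the smallest keys, breaking ties by index.
> 3. If a polled STA $i$ delivers an update, set $\kappa_i$ to its stamp.
> 4. If the poll is empty, set $\kappa_i\leftarrow t$.

Without step 4, this is MA. To state the guarantee, define

$$\overline\Delta_{LB}=\frac1N\sum_{k\ge0}\mathbb E\big[(N-Lk+K_s(k))^+\big],$$

which depends only on $N$, $L$, and $\lambda$.

**Theorem 4.** *For all $N>L$ and $\lambda\in(0,1]$,*

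$$\overline\Delta_{MAR}\le2n+1/\lambda\le\min\{5,\,1+2a\}\,\overline\Delta^*.$$

*If $a\ge1$, then also*

$$\overline\Delta_{LB}\le\overline\Delta^*\le\overline\Delta_{MAR}\le(1+39ae^{-a})\,\overline\Delta_{LB}.$$

*Proof:* See Appendix G.

## VI. Numerical Examples

Evaluating Theorem 2 gives the following limiting values of $\lambda\overline\Delta$.

| $N/L$ | 10 | 20 | 100 |
|---|---|---|---|
| MA | 1.53 | 1.85 | 2.68 |
| RR and MAR | 1 | 1 | 1 |

The ratios $10$ and $20$ are those of the comparison in [1], where $L=3$ and $L=5$. The table concerns the limit $L\to\infty$, $\lambda\to0$, so it is only indicative for those networks. We have not run simulations, and Theorems 1 and 3 make no claim for small $n$.

## VII. Conclusion

We analyzed MA in a symmetric, error-free OFDMA uplink with hidden Bernoulli arrivals. For large $N/L$, its worst-case ratio to the best scheduler is about $\frac12\ln(N/L)$, and it beats RR only above a sharp load threshold that grows logarithmically. Resetting an STA's priority after an empty poll removes the penalty and makes the optimality gap exponentially small in the load. Unequal arrival rates and unreliable links remain open.

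## Appendix

Statements about a cut $s$ or a slot $t$ are made for all sufficiently large $s$ or $t$, given the parameters. This does not affect long-run averages.

### A. Proof of Lemma 1

Let $S$ be the final sum in the lemma, and consider slots $s,\dots,s+k-1$. Call an empty poll *early* if the polled STA has $\delta_i<B$. At most $S$ empty polls are not early. If no empty poll is early, (3) gives $Lk\le N+K_s+S$, as required.

Otherwise, let $u$ be the last of these slots with an early empty poll, and let $v$ be the stamp of that STA. Then $u-B<v<s$, so $v\ge1$. At the start of slot $u$, fewer than $L$ STAs have stamps below $v$.

By (P1), each nonempty poll in slots $u+1,\dots,s+k-1$ replaces an update with stamp below $s$. Distinct polls replace distinct updates, which are of two kinds.

- *Stamps below $v$.* These belong to fewer than $L$ STAs. Each such STA contributes at most two, since its second delivery after slot $u$ has a stamp above $u$.
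- *Stamps in $[v,s)$.* Each such update was delivered by its own poll, whose mark lies in $[v,s)$. That poll either occurred in slots $v,\dots,s-1$ or is counted by $K_s$.

Adding the empty polls gives

$$L(s+k-1-u)\le2L+L(s-v)+K_s+S.$$

Since $u-v\le B-1$, we obtain $Lk\le L(B+2)+K_s+S$. ∎

### B. Proof of Lemma 2

By (P3), the expected number of empty polls in a slot is at most $Np^m$. Hence $\varepsilon\le\gamma$.

*Part (a).* Define

$$J=\sum_iJ_i,\qquad J_i=\sum_{j\ge1}\mathbf 1\{\delta_i(s+j-1)\ge\max\{j,m\}\}.$$

By (P1) and (P3), $I_s(k)\le J$ for $k\le T_s$. Given the $j$th event in $J_i$, the $j'$th has probability at most $p^{j'-j}$ for $j'>j$. Thus $\mathbb E[J_i^2]\le2\mathbb E[J_i]/\lambda$. The $J_i$ are independent and $1/\lambda\le n$, so

$$\frac{\mathbb E[J]}L\le2\gamma n,\qquad \frac{\mathbb E[J^2]}{L^2}\le4\gamma^2n^2+\frac{4\gamma n}\lambda\le\frac{8\gamma a}{\lambda^2},\qquad \frac{\mathbb E[K_s^2]}{L^2}\le\frac1{\lambda^2}. \tag{6}$$

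We split $n\overline\Delta_{MA}=\sum_k\langle R_s(k)\rangle/L$ into three ranges.

For $k\le m$, (P2) and (3) bound the contribution by

$$\sum_{k=0}^m\Big(n-k+\sum_{j=1}^kp^j+k\varepsilon\Big)=\Phi+\frac{mp}\lambda-\frac{p^2}{\lambda^2}+\frac{p^{m+2}}{\lambda^2}+\frac{m(m+1)}2\varepsilon. \tag{7}$$

For $m<k\le T_s$, put $Q=(K_s+J)/L$. By (3) and convexity in $n-m\in[0,1)$, the contribution is at most the mean of

$$\sum_{l\ge1}(n-m+Q-l)^+\le(n-m)Q+\sum_{l\ge1}(Q-l)^+.$$

If $\phi$ is the fractional part of $Q$, the last sum equals $\frac12Q(Q-1)+\frac12\phi(1-\phi)$. Since $\phi\le Q$ and $\phi$ is a multiple of $1/L$, we have $\phi(1-\phi)\le Q(1-1/L)$. The sum is therefore at most $\frac12Q(Q-1/L)$.

As $K_s$ is a sum of independent indicators, $\mathbb E[K_s(K_s-1)]\le(Lp/\lambda)^2$. Using (6), and the Cauchy–Schwarz inequality for $\mathbb E[K_sJ]$, this range contributes at most

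$$\frac{(n-m)p}\lambda+\frac{p^2}{2\lambda^2}+\frac{O(\sqrt{\gamma a})}{\lambda^2}.$$

For $k>T_s$, (P1) gives $R_s(k)\le Y_s(k)$, so the contribution is at most $\sum_{k>m}np^k\le\gamma/\lambda$. This term and $p^{m+2}/\lambda^2$ are each at most $\gamma a/\lambda^2$. Adding the three ranges and subtracting $n\overline\Delta_{RR}=\Phi+np/\lambda$ proves (a).

*Part (b).* For $m\ge4$ we have $p^m\le p^4e^{5-a}$. Hence $\gamma a^2\le p^4e^5na^2e^{-a}=p^4\cdot o(1)$, uniformly over $a\ge2\ln n$. Now apply (a) with $\varepsilon\le\gamma$.

*Part (c).* A poll in the $j$th slot of a cut can end staleness only if it is nonempty and has $G\le j$. With $\varepsilon'=\min\{\varepsilon,\beta/a^2\}$, (5) therefore gives

$$n\overline\Delta_{MA}\ge\sum_{k\ge0}\Big(n-k+\sum_{j=1}^k\max\{p^j,\varepsilon'\}\Big)^+.$$

For $j>n/\sqrt a$ we have $p^j\le e^{-\sqrt a}$, so $\max\{p^j,\varepsilon'\}\ge p^j+\varepsilon'-o(a^{-2})$. For smaller $j$ we use the lower bound $p^j$. Summing as in (7), the terms $k\le m$ total at least

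$$\Phi+\frac{np}\lambda+\frac{a^2\varepsilon'/2-1-o(1)}{\lambda^2}.$$

Put $z=\sum_{j=1}^mp^j=(1-o(1))/\lambda$. The terms $k>m$ total at least $\sum_{l\ge1}(z-l)^+=(1-o(1))/(2\lambda^2)$. Thus $\Gamma\ge a^2\varepsilon'-1-o(1)$. ∎

### C. Proof of Theorem 1

If $a\ge2\ln n$, Lemma 2(b) and (1) give $n/2\le\overline\Delta_{MA}\le n/2+1/\lambda$. Assume now that $a\le2\ln n$, so that $\lambda\le2(\ln n)/n$. Put

$$A=\max\Big\{n,\frac{\ln n}\lambda\Big\}\le\frac{2\ln n}\lambda,\qquad b=\frac{6\ln\ln n}\lambda,\qquad h=\lceil1/\lambda\rceil.$$

*Step 1: Sweep times.* Apply Lemma 1 with $B=\lceil(\ln n+5\ln\ln n)/\lambda\rceil$ and $k=\lfloor A+b\rfloor$. Its final sum has mean at most $kL/\ln^5n$, so it exceeds $L/\lambda$ with probability $O(\ln^{-4}n)$. By Chebyshev's inequality, $\Pr\{K_s>2L/\lambda\}\le\lambda$. Outside these two events, $T_s\ge k$ would imply

$$k\le A+\frac{5\ln\ln n+3}\lambda+3,$$

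which is false for large $n$.

For the lower tail, take $k'=\lfloor(\ln n-5\ln\ln n)/\lambda\rfloor$. Then $\mathbb E[Y_s(k')]\ge(1-o(1))L\ln^5n$. By (2) and Chebyshev's inequality, $\Pr\{T_s\le k'\}=O(\ln^{-5}n)$. Since also $T_s\ge m$,

$$\Pr\{|T_s-A|>b\}=O(\ln^{-4}n). \tag{8}$$

*Step 2: Sawtooth decomposition.* Let $v<v'$ be consecutive delivered stamps of STA $i$, the second delivered in slot $u$. For $s\in(v,v']$, define the peak $P_i(s)=u-v$ and the trough $G_i(s)=u-v'+1$. Since $P_i(s)=D_i(v+1)$, (P1) and (P3) give, for $v\ge1$,

$$\max\{T_v,V_i(v+1)\}\le P_i(s)\le\max\{T_{v+1}+1,V_i(v+1)\}. \tag{9}$$

Also $s-v\le\Delta_i(s)$ and $P_i(s)\le\Delta_i(s)+D_i(s)$. Hence $\mathbb E[P_i(s)^2]=O(A^2)$ by (4).

On $(v,v']$, the quantity $D_i(s)=u-s+1$ decreases linearly from the peak to the trough. Therefore

$$\Big|\sum_{s\le H}\big(2D_i(s)-P_i(s)-G_i(s)\big)\Big|\le P_i(H)^2. \tag{10}$$

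A poll of a stale STA ends its staleness exactly when its variable $G$ is at most a threshold $g$ determined by the history. We have $\mathbb E[G\mathbf 1\{G\le g\}]\le\Pr\{G\le g\}/\lambda$ for every $g$. Summing over the polls of STA $i$ while it is stale gives $\mathbb E[G_i(s)]\le1/\lambda$.

*Step 3: Peaks.* By (4), with probability $1-O(1/n)$ the stamp $v$ lies in a fixed window of length $O((\ln n)/\lambda)$ ending at $s$. Cover this window by $O(\ln n)$ cuts spaced $h$ apart. At each such cut $w$, apply (8) and the bound $\Pr\{V_i(w)>A\}=O(1/n)$.

Both $w+T_w$ and $w+V_i(w)$ are nondecreasing. Thus, with probability $1-O(\ln^{-3}n)$, every cut $w$ in the window satisfies $|T_w-A|\le b+h$ and $V_i(w)\le A+h$. By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E|P_i(s)-A|\le b+h+1+O(A\ln^{-3/2}n)=O(b).$$

Combining this with (5) and (10) yields $2\overline\Delta_{MA}=A+O(b)$. ∎

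### D. Proof of Theorem 2

*Step 1: The limiting process.* Put $A=\ln\nu$. If $\lambda k\to y$, then $Y_s(k)/L\to\nu e^{-y}$ in probability. By (2), and by (P5) with $\eta$ arbitrarily small, $\lambda T_s\to A$ in probability, uniformly in $s$. By (P2), this convergence holds simultaneously over any window of $O(1/\lambda)$ cuts.

Rescale time by $\lambda$. The arrivals of a given STA converge to a unit-rate Poisson process. By (9), its deliveries obey the following rule, with an error in $A$ that vanishes in probability uniformly on bounded windows: *the update with stamp $v$ is replaced by the newest update at the later of $v+A$ and the first arrival after $v$.*

Under this rule, an arrival that ends a gap longer than $A$ is delivered immediately, whatever the earlier state. The rule therefore defines a unique stationary age process. Its value at time $0$ is determined by the finitely many arrivals since the last completed gap of this kind.

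Almost surely, no two arrivals are exactly $A$ apart, and none lies at $0$ or $-A$. The age at time $0$ is then continuous under small perturbations of the arrival times and of the thresholds. Hence $\lambda\Delta_i(t)$ converges in law to the stationary age, for any choice of $i$ and of $t$ with $\lambda t\to\infty$. By (4), the means converge too.

*Step 2: Its density.* We use the level-crossing method [12]. The age grows at unit rate, so its density $f(y)$ is the rate at which it crosses level $y$. For $y>A$, the age exceeds $y$ exactly when the last $y$ time units contain no arrival. Thus $f(y)=e^{-y}$ there.

Every delivery moves the age from $[A,\infty)$ into $[0,A)$. So for $y<A$, $f(y)$ is the rate of deliveries landing in $[0,y]$. Deliveries landing at $0$ correspond to gaps longer than $A$, giving $f(0)=1/\nu$. After a delivery landing at $z$, the strong Markov property shows that the next one lands at $y>0$ with density $e^{-y}\mathbf 1\{y<A-z\}$. Therefore

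$$f'(y)=e^{-y}f(A-y),\qquad0<y<A. \tag{11}$$

Differentiating (11) and substituting it again gives $f''+f'+f/\nu=0$. Hence $f(y)=\alpha e^{-ry}+\alpha'e^{-(1-r)y}$ on $[0,A)$, and (11) forces $\alpha'=-\alpha\nu^{-r}/(1-r)$. It follows that

$$\frac1\nu=f(0)=\alpha\,\frac{1-r-\nu^{-r}}{1-r},\qquad f(A^-)=\alpha(\nu^{-r}-r).$$

In particular, $1-r-\nu^{-r}\ne0$.

Finally, integrate $yf=-\nu y(f''+f')$ by parts, using $f'(A^-)=\nu^{-2}$ and $\int_0^Af=1-1/\nu$. This gives

$$\int_0^Ayf(y)\,dy=\nu-2-\frac A\nu-(A-1)\,\nu f(A^-).$$

Adding $\int_A^\infty ye^{-y}dy=(A+1)/\nu$ yields $\psi(\nu)$. ∎

### E. Proof of Theorem 3

We first show that, uniformly over $\frac12\ln n\le a\le2\ln n$,

$$\varepsilon=(1+o(1))ne^{-a-1}\ \text{ if }\gamma\le a^{-3/2},\qquad a^2\varepsilon\to\infty\ \text{ if }\gamma>a^{-3/2}. \tag{12}$$

In this range $1/\lambda\ge n/(2\ln n)$, and $p^k=(1+o(1))e^{-\lambda k}$ for $k=O(n)$. In particular, $\gamma=(1+o(1))ne^{-a}$. Fix $\xi\in(0,1/2)$. For $m\le k\le\infty$ we have $\mathbb E[K_s(k)]=(1-o(1))L/\lambda$, so the Chernoff bound gives

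$$\Pr\{|K_s(k)-L/\lambda|>\xi L/\lambda\}=o(n^{-10}). \tag{13}$$

*Step 1: Upper bound on $\varepsilon$.* Let $k=\lfloor n-1+(1-\xi)/\lambda\rfloor$. By (2) and (13), $\Pr\{T_v\le k\}=o(n^{-10})$ for each cut $v$. Suppose $T_v>k$ for all $v\in[t-k,t]$. Then by (P3), every empty poll in slot $t$ has $\delta_i(t)\ge k$. Thus

$$\varepsilon\le np^k+o(n^{-8})=(e^\xi+o(1))\,ne^{-a-1}.$$

*Step 2: A condition that forces an empty poll.* Suppose $\delta_i(t)\ge k$ for some integer $k\ge2$, and put $s=t-k+1$. Let $I'$ count the empty polls of the other STAs in $[s,t]$. We claim that STA $i$ has an empty poll in slot $t$ if

$$K_s+I'<L(k-1-n). \tag{14}$$

Suppose it does not. STA $i$ has no arrival in $[s,t]$, so by (P4) it has no empty poll in $[s,t]$. It is therefore polled at most once there. It is stale throughout, so (P1) forces $T_s\ge k-1$. Then (3) gives $L(k-1)\le N+K_s+I'$, contradicting (14).

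*Step 3: The case $\gamma\le a^{-3/2}$.* Take $k=\lceil n+1+(1+3\xi)/\lambda\rceil$. By (P3),

$$I'\le\sum_{u=s}^t\#\{i'\ne i:\delta_{i'}(u)\ge m\}.$$

The right side is independent of the arrivals at STA $i$, and its mean is at most $kL\gamma=o(L/\lambda)$. By Markov's inequality, (13), and Step 2, STA $i$ has an empty poll in slot $t$ with probability at least $(1-o(1))p^k-o(n^{-10})$. Hence $\varepsilon\ge(e^{-3\xi}-o(1))ne^{-a-1}$. Since $\xi$ is arbitrary, this and Step 1 prove the first part of (12).

*Step 4: The case $\gamma>a^{-3/2}$.* Let $k$ be the largest integer with $np^k\ge a^{-7/4}$. Then $k\le3n$ and $p^{m-k}\ge(1-o(1))a^{1/4}$. Consequently, $M=L(k-1-n-2/\lambda)$ satisfies $M\lambda/L\to\infty$.

Consider $2k$ consecutive slots. Let $I$ count their empty polls. Let $X$ count the pairs $(i,t)$ with $t$ among the last $k$ of these slots and $\delta_i(t)\ge k$. Arguing as for (6),

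$$\mathbb E[X]=(1+o(1))kLa^{-7/4}=o(L/\lambda),\qquad \mathbb E[X^2]\le\mathbb E[X]^2+2\mathbb E[X]/\lambda.$$

By (13), except with probability $o(n^{-8})$, every cut in these slots has $K_s\le2L/\lambda$. On that event, Step 2 gives $I\ge\min\{M,X\}\ge X-X^2/M$. Since $X\le Nk$, the exceptional event is negligible, and $\mathbb E[I]\ge(1-o(1))\mathbb E[X]$. Thus $\varepsilon\ge(\frac12-o(1))a^{-7/4}$, which completes (12).

*Step 5: Conclusion.* If $a-a_c(n)\to c$, then $a^2ne^{-a-1}\to e^{-c}$ and $\gamma=O(a^{-2})$. By (12) and Lemma 2(a),(c), $\Gamma\to e^{-c}-1$.

For the sign of $\Gamma$, note that $a^2e^{-a}$ decreases for $a\ge2$, and consider four ranges.

- If $a\le\frac12\ln n$, Theorem 1 and (1) give $\lambda\overline\Delta_{MA}\ge(\frac12-o(1))\ln n>1+a/2\ge\lambda\overline\Delta_{RR}$.
- If $\frac12\ln n\le a\le a_c-\eta$, then (12) and Lemma 2(c) give $\Gamma\ge e^\eta-1-o(1)>0$.
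- If $a_c+\eta\le a\le2\ln n$, then $\gamma=O(a^{-2})$, so (12) and Lemma 2(a) give $\Gamma\le e^{-\eta}-1+o(1)<0$.
- If $a\ge2\ln n$, Lemma 2(b) gives $\Gamma<0$, since $p>0$. ∎

### F. Proof of Corollary 2

Let $d=\lceil(W-1)/L\rceil\le41n$. Then $U\le d$, $\mathbb E[U]\ge(d-1)/2$, and $\Pr\{U=j\}\le2L/W$ for every $j$.

Condition on the network state just before STA $i$ draws a counter. Until its attempt, the other STAs evolve as they would if STA $i$ stayed silent. In that silent network, successive attempts of another STA are separated by at least independent copies of $U$. By Wald's identity, each other STA makes on average at most $(2d-1)/\mathbb E[U]\le5$ attempts in the next $d$ slots. The collision probability of STA $i$ is therefore at most

$$\frac{2L}W\cdot\frac{5N}L\le\frac12.$$

After the first arrival in a cut, STA $i$ finishes any running countdown within $d$ slots. It then needs at most two more countdowns on average. Hence $\mathbb E[D_i(s)]\le1/\lambda+3d$. Since $\sum_{t\le H}\Delta_i(t)\le\sum_{s\le H}D_i(s)$, the AAoI bound follows. Theorem 1 then gives

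$$\frac{\overline\Delta_{MA}}{\overline\Delta_{UORA}}\ge\frac{(\frac12-o(1))\ln n}{1+123a},$$

which tends to infinity when $a=o(\ln n)$. ∎

### G. Proof of Theorem 4

Define $R'_s(k)$ and $T'_s$ like $R_s(k)$ and $T_s$, with keys in place of stamps. The arguments for (P2) and (P3) apply to keys. Since $\kappa_i\ge\tau_i$, an empty poll in a slot $u\ge m$ again requires $\delta_i(u)\ge m$.

After its second poll in a cut $s$, an STA has key at least $s$. Indeed, that poll is either empty or delivers an update that arrived after the first poll. Hence $T'_s\le2n$, and every STA is polled in any $w=\lfloor2n\rfloor+1$ consecutive slots. It follows that $\Delta_i(t)\le w+\delta_i(t-w)$, so $\overline\Delta_{MAR}\le2n+1/\lambda$. The comparison with $\overline\Delta^*$ follows from (1).

The bound $\overline\Delta^*\ge\overline\Delta_{LB}$ follows from (2) and the remark after (5). For the upper bound, write

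$$\Delta_i(t)=\big(t-\kappa_i(t)\big)+\big(\kappa_i(t)-\tau_i(t)\big).$$

*The first term.* A poll in cut $s$ leaves a key below $s$ only if its mark is below $s$. Thus $R'_s(k)\le N-Lk+K_s(k)$ for $k\le T'_s$. For $k>T'_s\ge m$, all STAs with keys below $s$ are polled in the $k$th slot, so $R'_s(k)\le K_s(k)-K_s(k-1)$. Summing over $k$, the network average of $t-\kappa_i(t)$ is at most

$$\overline\Delta_{LB}+\frac1N\sum_{k>m}Lp^k\le\overline\Delta_{LB}+\frac{p^m}a.$$

*The second term.* This is zero unless the latest poll of STA $i$, in some slot $u\in[t-w,t-1]$, was empty. In that case it equals $\delta_i(u)\ge m$. Let $Z$ be the maximum of $\delta_i$ over these $w$ slots.

We may replace $\delta_i$ by its stationary version, which can only increase $Z$. If $Z\ge k$, then either $\delta_i(t-w)\ge k$, or $\delta_i$ equals $k$ in one of the other $w-1$ slots. Hence $\Pr\{Z\ge k\}\le(1+2a)p^k$, and

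$$\mathbb E[Z\mathbf 1\{Z\ge m\}]\le(1+2a)(n+1/\lambda)p^m.$$

For $a\ge1$, the two error terms total at most $7anp^m$. Finally, $p^m\le e^{1-a}$, $\overline\Delta_{LB}\ge\Phi/n\ge n/2$, and $14e<39$, which gives the stated bound. ∎
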